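# How Much Are Unbalanced Domains Worth for Domain Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain generalization when the training domains are drawn at random, their sizes are arbitrary, and the domain distribution shifts at test time. For every list of domain sizes, we determine the minimax excess worst-case risk up to logarithmic factors. We do so both in general and when the best model has the same risk on all domains. Both rates are attained by a variance regularizer that weights each domain according to the number of examples needed to detect its deviation. For a class of $2^d$ models and a $\chi^2$ shift of radius $\rho$, harmonically decaying sizes give excess risk $\epsilon$ with $O(\rho d\,\epsilon^{-2}\log^2(1/\epsilon))$ examples. This is optimal over all choices of sizes, including the logarithms. Equal sizes are polynomially worse for every learner, and variance penalties with fixed weights are polynomially worse for every choice of sizes. The general rate extends to other $\phi$-divergences.

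## 1 Introduction

A common approach to domain generalization penalizes the variance of the risk across training domains [3, 4]. It is a domain-level form of sample variance penalization [6] and is closely tied to group distributionally robust optimization (DRO) [5]. The work [1] observes that such penalties ignore the unequal sizes of the domains, and proposes weights proportional to size. It proves in-distribution guarantees and an equivalence with an empirical DRO problem. It does not determine the out-of-distribution risk that this method, or any other, can attain. We determine that risk.

Let $e_1,\dots,e_n$ be independent draws from a domain distribution $Q_0$, as in [1, 2]. From domain $e_i$ we observe $m_i\ge1$ independent examples $\mathbf z_{i,j}\sim P_{e_i}$. The learner sees only these examples and their grouping. The *profile* $(m_1,\dots,m_n)$ is fixed in advance, so the size of a domain carries no information about its distribution. We write $m=\sum_i m_i$. Each model is identified with its loss function $f:\mathbf z\mapsto[0,1]$, and $\mathcal F$ is the class of these functions. Define

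$$R(f|e)=\mathbb E_{P_e}f,\qquad R(f)=\mathbb E_{Q_0}R(f|e),\qquad V_{out}(f)=\operatorname{Var}_{Q_0}R(f|e).$$

At test time $Q_0$ may be replaced by any nearby distribution, so the quantity to minimize is

$$R_\rho(f)=\sup\big\{\mathbb E_{e\sim Q}R(f|e):\ Q\ll Q_0,\ \mathbb E_{Q_0}\phi(\mathrm dQ/\mathrm dQ_0)\le\rho\big\}.\tag{1}$$

Until Section 4, $\phi(t)=\frac12(t-1)^2$ and $\rho\ge1$. The Cauchy–Schwarz inequality gives

$$R_\rho(f)\le\mathcal L_\rho(f):=R(f)+\sqrt{2\rho V_{out}(f)}.\tag{2}$$

The *excess risk* of $\hat f$ is $R_\rho(\hat f)-\min_{\mathcal F}R_\rho$. A *problem* is a choice of $Q_0$ and $(P_e)$. We call it *invariant* if $R_\rho$ has a minimizer $f^*\in\mathcal F$ with $V_{out}(f^*)=0$. This is the situation for which variance penalties were designed.

Let $\hat R(f|e_i)$ be the average loss on domain $i$. The methods of [1, 3, 4] all minimize an objective of the form

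$$\sum_{i}q_i'\hat R(f|e_i)+\psi\big(\hat V_{\boldsymbol q}(f)\big),\qquad \hat V_{\boldsymbol q}(f)=\sum_i q_i\Big(\hat R(f|e_i)-\sum_jq_j\hat R(f|e_j)\Big)^2,\tag{3}$$

where $\boldsymbol q,\boldsymbol q'$ are probability vectors and $\psi$ is nondecreasing. The weights are $1/n$ in [3, 4], and $m_i/m$ or a chosen prior in [1]. *We show that no fixed weights give the optimal rate in $m$, and that data-dependent weights do.*

Suppose $|\mathcal F|\le2^d$ for an integer $d\ge1$. For integers $k\ge1$ put

$$n(k)=\#\{i:m_i\ge k\},\qquad S(k)=\sum_{i:\,m_i<k}m_i(m_i-1).$$

Our rates depend on the profile through two effective sample sizes,

$$M_{dro}=\min_{k\ge1}\,k\big(n(k)+\rho d\big),\qquad M_{var}=\min_{k\ge1}\Big\{k\big(n(k)+\rho d\big)+\sqrt{d\,S(k)}\Big\}.\tag{4}$$

Section 3.1 gives the upper bounds and Section 3.2 the lower bounds. Section 4 treats other divergences. The results are as follows.

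- For every profile, up to logarithmic factors, the minimax excess risk is $\sqrt{\rho d/M_{dro}}$ over all problems and $\sqrt{\rho d/M_{var}}$ over invariant problems. One estimator attains both.
- Harmonic sizes are optimal up to a constant factor. With them, robustness to a shift of fixed radius costs a factor $\Theta(\log^2(1/\epsilon))$ more data than ordinary agnostic learning.
- In the minimax sense, $n$ domains with harmonic sizes, which average $O(\log n)$ examples each, are as useful as $n/\log^3n$ domains with unlimited data.

For fixed $\rho$, the number of examples needed for excess risk $\epsilon$ is:

| Sizes | Learner | All problems | Invariant problems |
|---|---|---|---|
| equal | best | $\tilde\Theta(d/\epsilon^4)$ | $\tilde\Theta(d/\epsilon^3)$ |
| any | (3), any fixed weights | $\Omega(1/\epsilon^4)$ | $\Omega(1/\epsilon^4)$ |
| any | (3), debiased | $\Omega(1/\epsilon^3)$ | $\Omega(1/\epsilon^3)$ |
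| best | best | $\Theta(d\log^2(1/\epsilon)/\epsilon^2)$ | $\Theta(d\log^2(1/\epsilon)/\epsilon^2)$ |

Dwork et al. [8] characterize the number of domains needed when the risks on each sampled domain can be estimated accurately. Here most domains may be far too small for that. The benefit of unequal sizes is known for estimating a single nested expectation, where multilevel Monte Carlo reaches a cost near $\epsilon^{-2}$ with an allocation of its own choosing [9, 11]. Levin's work investment strategy in property testing rests on the same idea [12]. Our detection rule resembles the sequential sampling of [10, 11], but we use it to weight a given sample.

For binomial mixtures with equal numbers of trials, estimation and testing rates are known [13, 14], and Kania et al. [14] show that a point-mass null is much easier to test than a general one. Lee and Kennedy [15] allow unequal numbers of trials when estimating a smooth mixing density. Our lower bounds use moment matching as in [13, 14], and rare biased coins as in [16]. To our knowledge, the rates (4), the exact cost of the best profile and the lower bounds for (3) are new.

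## 2 Preliminaries

This section records two variational formulas and explains informally why the whole profile matters. Throughout, $c,C$ denote positive absolute constants, $x_+=\max(x,0)$, and

$$L=\log(3+n/d).$$

### 2.1 Robust risk is a one-sided variance

The two sides of (2) can be written in the same form:

$$\begin{aligned}R_\rho(f)&=\min_{\eta\in\mathbb R}\Big\{\eta+\sqrt{(1+2\rho)\,\mathbb E_{Q_0}(R(f|e)-\eta)_+^2}\Big\},\\ \mathcal L_\rho(f)&=\min_{\eta\in\mathbb R}\Big\{\eta+\sqrt{(1+2\rho)\,\mathbb E_{Q_0}(R(f|e)-\eta)^2}\Big\}.\end{aligned}\tag{5}$$

The first identity is [7, Lemma 1]. The second follows by differentiation, with minimizer $R(f)-\sqrt{V_{out}(f)/(2\rho)}\in[-1,1]$. The two objectives are convex and agree for $\eta\le0$, and the first equals $\eta$ for $\eta\ge1$. Hence both minima are attained in $[-1,1]$. It therefore suffices to estimate a one-sided and a two-sided second moment of $R(f|e)-\eta$.

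### 2.2 Each scale of deviation needs its own domain size

Suppose a model has risk $\frac12\pm a$ on a fraction $p\le1/\rho$ of the domains and risk $\frac12$ elsewhere. Its worst-case risk exceeds $\frac12$ by about $\epsilon=a\sqrt{\rho p}$. Observing one deviating domain takes about $1/p$ domains of size $1/a^2$. The cost is $\rho/\epsilon^2$ examples, whatever the value of $a$.

However, $a$ is unknown and may lie anywhere between $\epsilon$ and $1$. Equal domains must then be both numerous and large, whereas a profile with $k\,n(k)$ constant serves all scales at once. This explains $M_{dro}$. Domains too small to reveal a deviation individually still give evidence about $V_{out}$ through pairs of examples. This explains the term $S(k)$ in $M_{var}$.

## 3 Variance-Based Regularization with Detection Weights

Fix $f$ and $\eta$. In each domain, split the examples into consecutive pairs and use the pairs alternately for *measuring* and *screening*, starting with measuring. A *level* is a number $k\in\{2,4,8,\dots\}$. Among the first $k$ examples of domain $i$, let

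- $A_{i,k}$ be the average of $f-\eta$ over the screening examples, for $k\ge4$;
- $U_{i,k}$ be the average of $(f(\mathbf z_{i,j})-\eta)(f(\mathbf z_{i,j'})-\eta)$ over pairs $j\ne j'$ of measuring examples.

Thus $U_{i,k}$ is unbiased for $(R(f|e_i)-\eta)^2$. Such statistics are also used in [14, 17].

Call a level $K$ *admissible* if $n(K)\ge d$ and $K\le n/d$. With $a_k=2\sqrt{L/k}$ and $k$ ranging over levels, define the detection times

$$\tau_i^+=\min\{k\ge4:A_{i,k}>2a_k\},\qquad \tau_i=K\wedge\min\{k\ge4:|A_{i,k}|>2a_k\},$$

where $\min\emptyset=\infty$. Sort the domains by size and deal them cyclically into $d$ blocks. Let $n_b(k)$ count the domains of size at least $k$ in block $b$, and set

$$V_b^+=\sum_{i\in b:\ \tau_i^+\le m_i\wedge K}\frac{U_{i,\tau_i^+}}{n_b(\tau_i^+)},\qquad V_b=\sum_{i\in b:\ \tau_i\le m_i}\frac{U_{i,\tau_i}}{n_b(\tau_i)}.\tag{6}$$

*Each domain is weighted by the reciprocal of the number of domains large enough to have revealed the same deviation.* This is inverse-probability weighting [18], in the form used for flux-limited surveys in astronomy [19].

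Let $\hat V^+$ and $\hat V$ be the medians of these quantities over the blocks. Let $\Gamma$ consist of the multiples of $1/\lceil n/d\rceil$ in $[-1,2]$. Following (5), put

$$\hat R_K(f)=\min_{\eta\in\Gamma}\Big\{\eta+\sqrt{(1+2\rho)(\hat V^+)_+}\Big\},\qquad \hat{\mathcal L}_K(f)=\min_{\eta\in\Gamma}\Big\{\eta+\sqrt{(1+2\rho)(\hat V)_+}\Big\}.$$

Their error margins are

$$\varepsilon_K^+=C_0\big(\sqrt\rho\,\gamma_K+a_K\big),\qquad\varepsilon_K=C_0\sqrt\rho\,\Big(\gamma_K+\Big(\frac d{K^2n(K)}\Big)^{1/4}\Big),\qquad\gamma_K^2=\max_{\text{levels }k\le K}\frac{dL}{k\,n(k)},$$

where $C_0$ is the absolute constant obtained in Appendix A. The estimator is

$$\hat f\in\arg\min_{f\in\mathcal F}\ \min_{K\text{ admissible}}\ \min\big\{\hat R_K(f)+\varepsilon_K^+,\ \hat{\mathcal L}_K(f)+\varepsilon_K\big\}.\tag{7}$$

If no level is admissible, $\hat f$ is arbitrary.

### 3.1 Generalization

**Theorem 1** *Let $|\mathcal F|\le2^d$ and $d\ge L$. For every profile and every problem, with probability at least $1-\exp(-d)$, the estimator (7) satisfies both*

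$$R_\rho(\hat f)\le\min_{f\in\mathcal F}R_\rho(f)+C\sqrt{\frac{\rho dL}{M_{dro}}}\tag{8}$$

*and*

$$R_\rho(\hat f)\le\min_{f\in\mathcal F}\Big\{R(f)+\sqrt{2\rho V_{out}(f)}\Big\}+C\sqrt{\frac{\rho dL}{M_{var}}}.\tag{9}$$

The proof is in Appendix A. On an invariant problem the two minima coincide, so (9) bounds the excess risk. The estimator does not need to know whether the problem is invariant. Since $M_{dro}\le M_{var}\le n+\rho d$ and $\exp(-d)\le d/(n+3d)$, both bounds also hold in expectation.

**Infinite classes.** Both $R_\rho$ and $\mathcal L_\rho$ are $\sqrt{1+2\rho}$-Lipschitz in the sup norm. Running (7) on a $\delta$-cover of size at most $2^d$ adds at most $\sqrt{1+2\rho}\,\delta$ to each bound.

**Equal sizes.** Fix $\rho$, let $n\ge d$, and let every domain have size $k\ge2$. Then $M_{dro}\asymp\min(n,kd)$ and $M_{var}\asymp\min(n,k\sqrt{dn})$. Up to logarithms, the two rates are

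$$\sqrt{\frac dn}+\frac1{\sqrt k}\qquad\text{and}\qquad\sqrt{\frac dn}+\Big(\frac dn\Big)^{1/4}\frac1{\sqrt k}.$$

Minimizing $nk$ and using Theorem 2 gives the first row of the table.

**Harmonic sizes.** The *harmonic profile* is $m_i=\lceil n/(i+d)\rceil$ for $1\le i\le n$. It has $n(k)+d\ge\max(\lfloor n/k\rfloor,1)\ge n/(2k)$. Therefore, for every $\rho\ge1$,

$$M_{dro}\ge n/2,\qquad m\le n+n\log(1+n/d)\le2nL.\tag{10}$$

**When does invariance help?** Take $m_i=\lceil(n/i)^\beta\rceil$ with $\beta>0$ and $\rho$ fixed, and let $n/d\to\infty$. Evaluating (4) gives the general rate $(d/n)^{\min(\beta,1)/2}$. For $\beta>1/2$ the invariant rate is the same. For $\beta<1/2$ it improves to $(d/n)^{1/4}$. Thus the two-sided variance is useful when large domains are scarce.

### 3.2 Optimality

In the lower bounds of Theorems 2, 3 and 5, a learner may use internal randomness and may output any deterministic classifier, whether or not it belongs to the class.

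**Theorem 2** *For every $d\ge1$ there is a class of $2^d$ binary classifiers, with the zero-one loss, such that for every profile, every $\rho\ge1$ and every learner:*

*(i) on some problem, the expected excess risk is at least $cL^{-2}\sqrt{\rho d/M_{dro}}$;*

*(ii) on some invariant problem, it is at least $c\sqrt{\rho d/M_{var}}$.*

**Sketch of Proof**: We embed $d$ testing problems, each comparing two laws of the domain risk. Take $k$ attaining the relevant minimum in (4). The laws differ by deviations of order at most $k^{-1/2}$. These are rare enough to be missed by the $n(k)$ large domains, and weak enough to be hidden in the remaining ones. Appendices B and E give the full argument. $\square$

We next optimize over profiles. Let $m^*(\epsilon,\rho,d)$ be the smallest total size of a profile under which every class with $|\mathcal F|\le2^d$ has a learner with expected excess risk at most $\epsilon$ on all problems.

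**Theorem 3** *There is an absolute $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, $1\le\rho\le1/\epsilon$ and $d\ge\log(1/\epsilon)$,*

$$c\,\frac{\rho d}{\epsilon^2}\log^2\frac1\epsilon\ \le\ m^*(\epsilon,\rho,d)\ \le\ C\,\frac{\rho d}{\epsilon^2}\log^2\frac1\epsilon .$$

*The upper bound is attained by (7) on a harmonic profile. The lower bound holds even if only invariant problems are considered.*

The proof is in Appendix C. Once the sizes are chosen well, invariance saves at most a constant factor. By (10), the theorem also shows that the factor $\sqrt L$ in Theorem 1 cannot be removed in general.

Finally, we return to fixed weights. The penalty $\hat V_{\boldsymbol q}$ includes in-domain noise, so we also consider its debiased version

$$\tilde V_{\boldsymbol q}(f)=\hat V_{\boldsymbol q}(f)-\sum_{i:\,m_i\ge2}\frac{q_i(1-q_i)}{m_i(m_i-1)}\sum_{j=1}^{m_i}\big(f(\mathbf z_{i,j})-\hat R(f|e_i)\big)^2,$$

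for $\boldsymbol q$ supported on the domains with $m_i\ge2$.

**Theorem 4** *For every $m$ there is an invariant problem with $|\mathcal F|=2$ on which the minimizer of (3) has expected excess risk at least $cm^{-1/4}$. This holds for every profile of total size $m$, all deterministic $\boldsymbol q,\boldsymbol q'$ and every nondecreasing $\psi:\mathbb R\to\mathbb R$. With $\tilde V_{\boldsymbol q}$ in place of $\hat V_{\boldsymbol q}$, the same statement holds with $cm^{-1/3}$.*

The proof is in Appendix D. In contrast, (7) has excess risk $\tilde O(m^{-1/2})$ on a harmonic profile. No tuning of the penalty strength or of the anchor distribution closes this gap.

## 4 General Version

Now let $\phi:[0,\infty)\to[0,\infty]$ be any convex function with $\phi(1)=0$, and assume

$$\phi(0)+\phi(2)\le2\rho.\tag{11}$$

This says that the test distribution may concentrate on any half of the domains. It covers $\chi^2$ balls with $\rho\ge1/2$, Kullback–Leibler balls with $\rho\ge\log2$, and density ratios bounded by $\Lambda\ge2$.

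Let $\Phi(\alpha)$ be the largest mass that a distribution $Q$ in (1) can give to a set of $Q_0$-mass $\alpha$. Define

$$\omega(s)=\sup_{0<\alpha\le1}\Phi(\alpha)\sqrt{\frac d{d+\alpha s}},\qquad\mathcal E=\max_{k\ge1}\frac{\omega(n(k))}{\sqrt k}.$$

**Theorem 5** *Assume (11). In the upper bounds, let $|\mathcal F|\le2^d$ and $d\ge L$; they hold on every problem with probability at least $1-\exp(-d)$. The lower bounds concern the worst-case expected excess risk for the class of Theorem 2.*

*(i) For every profile, some learner has excess risk at most $CL^{3/2}\mathcal E$, and every learner has excess risk at least $cL^{-2}\mathcal E$.*

*(ii) For the harmonic profile, some learner has excess risk at most $C\omega(n/L^3)$. Every learner that is given the exact distributions $P_{e_1},\dots,P_{e_s}$ of $s$ random domains has excess risk at least $c\,\omega(s)$.*

The proof is in Appendix E, and the constants do not depend on $\phi$ or $\rho$. Part (ii) says that at most $2nL$ examples match, up to a constant, the best guarantee available from $\lfloor n/L^3\rfloor$ completely known domains.

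For the $\chi^2$ ball, $\Phi(\alpha)=\min\{1,\alpha+\sqrt{2\rho\alpha(1-\alpha)}\}$. For $\rho\ge1$ this gives

$$\min(1,\sqrt{\rho\alpha})\le\Phi(\alpha)\le3\sqrt{\rho\alpha},\qquad\omega(s)\asymp\sqrt{\frac{\rho d}{\rho d+s}},\qquad\mathcal E\asymp\sqrt{\frac{\rho d}{M_{dro}}}.\tag{12}$$

A sequential sampling scheme with $m$ examples visits at most $m$ domains. By part (ii), choosing the sizes adaptively can therefore save at most the factor $\log^2(1/\epsilon)$ in Theorem 3.

## 5 Conclusion

We determined how the sizes of the training domains govern robustness to a shift of the domain distribution. A long tail of small domains is a useful resource, and exploiting it with a variance penalty requires weights that depend on the data.

The results have three limitations. For a general profile, the upper and lower bounds differ by logarithmic factors. Sizes that depend on the domain, for instance through its frequency, lie outside our model. Finally, (7) searches over $\mathcal F$, and we make no claim about computational efficiency.

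# A Proof of Theorem 1

Fix $f$, $\eta\in\Gamma$ and an admissible $K$, and write $\gamma=\gamma_K$. Extend the sample of each domain to an infinite sequence. This does not change (6), because the events $\{\tau_i=k\}$ and $\{\tau_i^+=k\}$ depend only on the first $k$ examples. The extended domains are i.i.d., so we drop the index $i$. Put $\Delta=R(f|e)-\eta$, and note that $|\Delta|\le2$ and $|U_k|\le4$.

**Step 1. The detection time identifies the scale of $\Delta$.** Let $G$ be the event that $|A_k-\Delta|\le a_k$ for all levels $4\le k\le K$. Each $A_k$ averages $k/2$ examples, so Hoeffding's inequality gives

$$\Pr(G^c)\le2\log_2(K)\exp(-4L)\le(d/n)^3.$$

Admissibility gives $d/n\le1/2$, and the level $k=2$ gives $\gamma^2\ge d/(2n)$. Hence

$$\Pr(G^c)\le\min(2\gamma^4,\gamma^2),\qquad d/n\le\gamma.\tag{13}$$

On $G$ the following hold.

(a) If $\tau^+=k\le K$, then $\Delta>a_k$. If $\tau=k<K$, then $|\Delta|>a_k$.

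(b) If $\tau^+=k\le K$ or $\tau=k$, then $|\Delta|\le5a_k$.

(c) If $\Delta>3a_K$, then $\tau^+\le K$.

Claims (a) and (c) follow from the definitions, and (c) is vacuous for $K=2$. For (b), if $k\le4$ then $5a_k>2$. If $k\ge8$, there was no detection at level $k/2$. This bounds $|\Delta|$ by $3a_{k/2}\le5a_k$, where in the one-sided case we also use $\Delta>0$ from (a).

**Step 2. Means and variances.** Condition on $e$ and the screening examples, which determine $G$, $\tau$ and $\tau^+$. The statistic $U_k$ uses $s\ge\max(2,k/2)$ independent losses with variance $\sigma^2\le1/4$. Its conditional mean is $\Delta^2$, and its conditional second moment is

$$\Delta^4+\frac{4\Delta^2\sigma^2}s+\frac{2\sigma^4}{s(s-1)}\le\Big(\Delta^2+\frac1k\Big)^2.\tag{14}$$

Exactly $n_b(k)$ domains of block $b$ can contribute at level $k$. Summing over levels, and using independence across domains,

$$v:=\mathbb EV_b=\sum_{k\le K}\mathbb E[\Delta^2;\tau=k]=\mathbb E\Delta^2,\qquad\operatorname{Var}V_b\le\sum_{k\le K}\frac{\mathbb E[U_k^2;\tau=k]}{n_b(k)}.$$

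Likewise $v^+:=\mathbb EV_b^+=\mathbb E[\Delta^2;\tau^+\le K]$, and the same variance bound holds with $\tau^+$ in place of $\tau$.

On $G\cap\{\tau=k\}$ and on $G\cap\{\tau^+=k\}$, claim (b) bounds (14) by $CL\Delta^2/k+2/k^2$. By (a), the last term is at most $\Delta^2/k$, except possibly for the two-sided statistic at $k=K$. Also $n_b(k)\ge\lfloor n(k)/d\rfloor\ge\max\{1,n(k)/(2d)\}$. The event $G^c$ contributes at most $16\Pr(G^c)$ in total. With (13), we obtain

$$\operatorname{Var}V_b^+\le C(\gamma^2v^++\gamma^4),\qquad\operatorname{Var}V_b\le C\Big(\gamma^2v+\gamma^4+\frac d{K^2n(K)}\Big).\tag{15}$$

Moreover, (a), (c) and (13) give

$$\mathbb E(\Delta-3a_K)_+^2-4\gamma^2\le v^+\le\mathbb E\Delta_+^2+4\gamma^2.\tag{16}$$

**Step 3. Uniform accuracy.** We use the standard median-of-means argument. By Chebyshev's inequality, a block statistic deviates from its mean by more than $2\exp(6)$ times the square root of its bound in (15) with probability at most $p_0=\exp(-12)/4$. The blocks are independent. So the median deviates by this much with probability at most $2^dp_0^{d/2}=\exp(-6d)$.

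Since $d\ge L$, there are at most $3\exp(d)$ grid points and $\exp(d)$ admissible levels. We thus use at most $6\exp(3d)$ medians, and all are accurate with probability at least $1-\exp(-d)$. We work on this event.

If $|x-y|\le C(\zeta\sqrt y+\zeta^2)$ with $y\ge0$ and $\zeta>0$, then $|\sqrt{x_+}-\sqrt y|\le C'\zeta$. To see this, use the bound $|x-y|/\sqrt y$ when $\sqrt y\ge\zeta$, and the bound $\sqrt{|x-y|}$ otherwise. Therefore

$$\Big|\sqrt{(\hat V^+)_+}-\sqrt{v^+}\Big|\le C\gamma,\qquad\Big|\sqrt{(\hat V)_+}-\sqrt v\Big|\le C\gamma+C\Big(\frac d{K^2n(K)}\Big)^{1/4}.$$

The objectives in (5) are $3\sqrt\rho$-Lipschitz in $\eta$, and the mesh of $\Gamma$ is at most $\gamma$. For a large enough $C_0$, it follows that $|\hat{\mathcal L}_K(f)-\mathcal L_\rho(f)|\le\varepsilon_K$. The upper bound in (16) similarly gives $\hat R_K(f)\le R_\rho(f)+\varepsilon_K^+$. For the reverse inequality, evaluating (5) at $\eta+3a_K$ gives

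$$\eta+\sqrt{(1+2\rho)\,\mathbb E(\Delta-3a_K)_+^2}\ge R_\rho(f)-3a_K,$$

so the lower bound in (16) gives $\hat R_K(f)\ge R_\rho(f)-\varepsilon_K^+$.

By (2), the objective in (7) is thus an upper bound on $R_\rho(f)$. Hence, for every admissible $K$,

$$R_\rho(\hat f)\le\min\Big\{\min_{\mathcal F}R_\rho+2\varepsilon_K^+,\ \min_{\mathcal F}\mathcal L_\rho+2\varepsilon_K\Big\}.\tag{17}$$

**Step 4. Proof of (8).** Write $M=M_{dro}$. If $M<8\rho d$, the bound is trivial. Otherwise let $K$ be the largest level not exceeding $M/(2\rho d)$. Every integer $k\le K$ satisfies $k\,n(k)\ge M-k\rho d\ge M/2$. In particular $n(K)\ge\rho d$ and $n\ge M/2\ge Kd$, so $K$ is admissible. Furthermore,

$$\gamma_K^2\le\frac{2dL}M,\qquad\frac{8\rho dL}M\le a_K^2\le\frac{16\rho dL}M.\tag{18}$$

Now (17) gives (8).

**Step 5. Proof of (9).** Write $M=M_{var}$. If $M_{dro}\ge M/4$, then (9) follows from (8) and (2). Otherwise some $k_1$ satisfies $k_1(n(k_1)+\rho d)<M/4$. Let $k_0\le k_1$ be the smallest positive integer with $k_0n(k_0)<M/4$. Then $k_0\rho d<M/4$, so the definition of $M$ forces $\sqrt{dS(k_0)}\ge M/2$.

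In particular $k_0\ge3$, and therefore $n\ge M/4>k_0d$. Grouping the domain sizes dyadically,

$$\frac{M^2}{4d}\le S(k_0)\le\sum_{\text{levels }K<k_0}4K^2n(K).$$

The sum has at most $\log_2(n/d)\le2L$ terms. So some level $K<k_0$ satisfies $K^2n(K)\ge M^2/(32dL)$. By minimality of $k_0$, we have $k\,n(k)\ge M/4$ for all $k\le K$. Hence $n(K)\ge\rho d$, the level $K$ is admissible, and $\varepsilon_K\le C\sqrt{\rho dL/M}$. Now (17) gives (9). $\square$

# B Proof of Theorem 2

The two lemmas below hold for any $\phi$ satisfying (11). For a law $\mu$ on $[0,1]$ and $\theta\sim\mu$, put

$$\mathsf R(\mu)=\sup\{\mathbb E[W\theta]:W\ge0,\ \mathbb EW=1,\ \mathbb E\phi(W)\le\rho\}.$$

By Jensen's inequality, $W$ can be replaced by $\mathbb E[W|\theta]$. So the underlying probability space is irrelevant, and $R_\rho(f)$ is $\mathsf R$ evaluated at the law of $R(f|e)$.

The functional $\mathsf R$ is monotone in $\theta$ and commutes with increasing affine maps. It is concave in $\mu$, because feasible densities for the components of a mixture combine into a feasible density for the mixture. In particular $\Phi(\alpha)=\mathsf R(\mathrm{Bernoulli}(\alpha))$ is concave and nondecreasing, and (11) gives $\Phi(1/2)=1$.

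Let $P_{\mu,s}$ be the law of $s$ flips of a coin whose bias is drawn from $\mu$. Write $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$, $H_s^2(\mu,\nu)=H^2(P_{\mu,s},P_{\nu,s})$ and $H_\infty^2(\mu,\nu)=H^2(\mu,\nu)$. We use the following standard facts [20]. The quantity $H^2$ is subadditive over products and does not increase under Markov kernels. It is at most the $L^1$ distance and at most the $\chi^2$ divergence. Total variation is at most $H$.

**Lemma 6** *There is a class of $2^d$ binary classifiers with the following property. Suppose $g=\mathsf R(\mu)-\mathsf R(\nu)\ge0$ and $\sum_iH_{m_i}^2(\mu,\nu)\le d/8$. Then every learner has expected excess risk at least $g/16$ on some problem, and this problem is invariant if $\nu$ is a point mass. The value $m_i=\infty$ is allowed and means that $P_{e_i}$ is revealed.*

**Proof:** The inputs are $x_1,x_1',\dots,x_d,x_d'$. For $\sigma\in\{0,1\}^d$, let $h_\sigma(x_j)=0$ and $h_\sigma(x_j')=\sigma_j$.

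A domain is a triple $(j,\theta_0,\theta_1)$. To generate an example, draw independent $\xi_0\sim\mathrm{Bernoulli}(\theta_0)$ and $\xi_1\sim\mathrm{Bernoulli}(\theta_1)$, and choose $x_j$ or $x_j'$ with equal probability. The label is $1$ with probability $(\xi_0+\xi_1)/4$ at $x_j$, and with probability $\frac12+(\xi_0-\xi_1)/4$ at $x_j'$.

The risk of $h_\sigma$ on this domain is $(1+\theta_{\sigma_j})/4$. Predicting $0$ at $x_j$ is optimal on every domain, so we may assume that the learner outputs some $h_{\hat\sigma}$.

Under $Q_0^\sigma$, let $j$ be uniform, and draw $\theta_{\sigma_j}\sim\nu$ and $\theta_{1-\sigma_j}\sim\mu$ independently. Suppose $\hat\sigma$ and $\sigma$ differ in a fraction $u$ of the coordinates. By concavity, the worst-case risk of $h_{\hat\sigma}$ exceeds that of $h_\sigma$ by

$$\tfrac14\big(\mathsf R((1-u)\nu+u\mu)-\mathsf R(\nu)\big)\ge ug/4.$$

Thus $h_\sigma$ is optimal, and its risk is constant across domains if $\nu$ is a point mass.

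We finish with Assouad's argument. Reveal $j$ and all the flips $\xi_0,\xi_1$ of each domain, or the triple itself when $m_i=\infty$. If $\sigma$ and $\sigma'$ differ in one coordinate, domain $i$ contributes at most $\frac2dH_{m_i}^2(\mu,\nu)$ to the squared Hellinger distance. The total is at most $1/4$, so the total variation is at most $1/2$. For uniform $\sigma$, each coordinate is therefore wrong with probability at least $1/4$, and $\mathbb Eu\ge1/4$. $\square$

**Lemma 7** *Suppose $\mu$ has mass $p\le1/2$ at $\frac12+a$ for some $a>0$, mass at most $1/4$ below $\frac12$, and the rest at $\frac12$. Then $\mathsf R(\mu)\ge\frac12+\frac a2\Phi(2p)$.*

**Proof:** Write $\mu=(\mu'+\mu'')/2$, where $\mu'=(1-2p)\delta_{1/2}+2p\,\delta_{1/2+a}$. Then $\mathsf R(\mu')=\frac12+a\Phi(2p)$. The law $\mu''$ has mass at least $1/2$ at $\frac12$, so $\mathsf R(\mu'')\ge\frac12\Phi(1/2)=\frac12$. Concavity completes the proof. $\square$

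We also need a formula for coin flips. Encode the flips as signs $\epsilon_1,\dots,\epsilon_s$. The likelihood ratio of bias $\frac12+x$ against bias $\frac12$ is $\sum_{I\subseteq[s]}(2x)^{|I|}\prod_{j\in I}\epsilon_j$. By Cauchy–Schwarz and orthogonality,

$$\|P_{\mu,s}-P_{\nu,s}\|_1^2\le\sum_{j=1}^s\binom sj4^j\Big(\int(\theta-\tfrac12)^j\,\mathrm d(\mu-\nu)\Big)^2.\tag{19}$$

When $\nu=\delta_{1/2}$, the right side equals $\chi^2(P_{\mu,s}\|P_{\nu,s})$.

**Proof of (ii).** For $a\le1/2$ and $\rho p\le1/2$, take $\nu=\delta_{1/2}$ and

$$\mu=(1-p)\delta_{1/2}+\tfrac p2\big(\delta_{1/2-a}+\delta_{1/2+a}\big).$$

We apply Lemma 7, (12) and (19), together with $\sum_{j\ge2}\binom sjx^j\le\binom s2x^2\exp(sx)$ for $x\ge0$. They give

$$g\ge\tfrac12a\sqrt{\rho p},\qquad H_s^2(\mu,\nu)\le\min\big\{2p,\ 8p^2a^4s(s-1)\exp(4sa^2)\big\}.\tag{20}$$

Let $k$ attain $M=M_{var}$, and choose $a=1/(2\sqrt k)$ and $p=dk/(20M)$. Since $M\ge k\rho d$, we have $\rho p\le1/20$. Use the first Hellinger bound when $m_i\ge k$ and the second otherwise:

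$$\sum_iH_{m_i}^2(\mu,\nu)\le2p\,n(k)+\frac{2p^2S(k)}{k^2}\le\frac d{10}+\frac d{200}\le\frac d8.$$

Here we used $k\,n(k)\le M$ and $dS(k)\le M^2$. Since $g\ge\frac14\sqrt{\rho d/(20M)}$, Lemma 6 proves (ii).

**Proof of (i).** By (12), this is a special case of the lower bound in Theorem 5(i), which is proved in Appendix E. $\square$

# C Proof of Theorem 3

**Upper bound.** Apply Theorem 1 with $d'=4d$ in place of $d$. Use the corresponding harmonic profile with $n=\lceil C_1\rho d'\epsilon^{-2}\log(1/\epsilon)\rceil$, for a large constant $C_1$. If $\epsilon_0$ is small enough, then $L=\log(3+n/d')\le4\log(1/\epsilon)\le d'$. By (10), the expected excess risk is at most $C\sqrt{\rho d'L/n}\le\epsilon$, and $m\le2nL$ has the stated order.

**Lower bound.** Put $u=64\epsilon$ and $\ell=\log(1/u)$. Consider the scales $a\in\{2^{-1},2^{-2},\dots\}$ with $a\ge\sqrt u$. For small $\epsilon_0$ there are at least $\ell/2$ of them. For each scale take the pair in (20) with $p_a=u^2/(\rho a^2)\le u/\rho$. Each pair has $g\ge u/2$, and $\sum_ap_a\le4u/3$.

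Fix a domain size $s$ and sum $H_s^2$ over the scales. The scales with $4sa^2\ge\ell/2$ have $a^{-2}\le8s/\ell$, and contribute at most

$$2\cdot\frac43\cdot\frac{u^2}\rho\cdot\frac{8s}\ell\le\frac{22su^2}{\rho\ell}.$$

Each remaining scale contributes at most

$$8\,(p_aa^2s)\,p_a\,(sa^2)\exp(4sa^2)\le\frac{su^2}\rho\,p_a\,\ell\,u^{-1/2}.$$

Since $\ell^2\sqrt u\le2.2$, these terms sum to at most $3su^2/(\rho\ell)$.

Now sum over the domains and average over the scales. Some scale satisfies $\sum_iH_{m_i}^2\le50mu^2/(\rho\ell^2)$. If $m\le\rho d\ell^2/(400u^2)$, Lemma 6 gives an invariant problem with expected excess risk at least $u/32=2\epsilon$. $\square$

# D Proof of Theorem 4

Take $p=2^{-10}m^{-1/2}$ for $\hat V_{\boldsymbol q}$ and $p=2^{-10}m^{-2/3}$ for $\tilde V_{\boldsymbol q}$. Let $\mathcal F=\{f^*,f'\}$. On every domain, the loss $f^*$ is a fair coin with values in $\{0,1\}$. The loss $f'$ equals $1$ on a set of *bad* domains of mass $p$, and equals $\frac12-8p$ on the others. By (12),

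$$R_\rho(f')\ge\tfrac12-8p+\tfrac12\sqrt p\ge R_\rho(f^*)+\tfrac14\sqrt p.$$

So the problem is invariant, and it suffices to show that $f'$ is selected with constant probability.

Let $I$ contain the $\lfloor1/(8p)\rfloor$ largest domains (all domains if there are fewer), together with one domain of largest weight $q_i$. Every $i\notin I$ has $m_i\le8pm$ and $q_i\le1/2$. Put $w=\sum_{i\notin I}q_i$.

**Step 1. The model $f'$.** By a union bound and Markov's inequality, the following hold together with probability at least $1/4$:

- no domain in $I$ is bad;
- the bad domains outside $I$ have $\boldsymbol q$-weight at most $4pw$;
- the bad domains have $\boldsymbol q'$-weight at most $4p$.

On this event, $\sum_iq_i'\hat R(f'|e_i)<\frac12$ and $\tilde V_{\boldsymbol q}(f')=\hat V_{\boldsymbol q}(f')\le4pw$.

**Step 2. The model $f^*$.** Write $f^*(\mathbf z_{i,j})=(1+\epsilon_{i,j})/2$ with independent fair signs. Expanding the squares gives

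$$4\hat V_{\boldsymbol q}(f^*)=\sum_i\frac{q_i(1-q_i)}{m_i}+Z,\qquad4\tilde V_{\boldsymbol q}(f^*)=\tilde Z,$$

where $Z$ and $\tilde Z$ are homogeneous multilinear quadratics in the signs. In $\tilde Z$, each unordered pair within domain $i$ has coefficient $2q_i(1-q_i)/(m_i(m_i-1))$. By Cauchy–Schwarz,

$$\|\tilde Z\|_2^2\ge\frac12\sum_{i\notin I}\frac{q_i^2}{m_i^2}\ge\frac{w^2}{16pm^2},$$

because $\sum_{i\notin I}m_i^2\le8pm^2$.

Any such quadratic $Y$ satisfies Bonami's inequality $\|Y\|_4\le3\|Y\|_2$ [21, Chapter 9]. Hölder's inequality then gives $\mathbb E|Y|\ge\|Y\|_2/9$, and so $\mathbb EY_+\ge\|Y\|_2/18$. By Cauchy–Schwarz, $\Pr(Y\ge\|Y\|_2/36)\ge36^{-2}$.

Negating all signs preserves $Y$ and negates $\sum_iq_i'\hat R(f^*|e_i)-\frac12$. Hence, with probability at least $36^{-2}/2$, we have $\sum_iq_i'\hat R(f^*|e_i)\ge\frac12$ and, in the two respective cases,

$$\hat V_{\boldsymbol q}(f^*)\ge\frac w{64pm}\ge4pw,\qquad\tilde V_{\boldsymbol q}(f^*)\ge\frac w{576m\sqrt p}\ge4pw.$$

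The events of the two steps are independent. On their intersection, $f'$ has a strictly smaller mean term and no larger penalty, so it is selected. $\square$

# E Proof of Theorem 5

Steps 1 to 3 prove the upper bounds, and Steps 4 and 5 prove the lower bounds.

**Step 1. Estimating $\pi(\eta)=\mathbb E(R(f|e)-\eta)_+$.** We use the notation of Appendix A, with an admissible $K$ such that $a_K\le1$. In the definition of $V_b^+$, replace $U_{i,k}$ by the average of $f-\eta$ over the same measuring examples. Let $\hat\pi_K(\eta)$ be the median of the resulting block statistics.

Each block statistic has mean $t=\mathbb E[\Delta;\tau^+\le K]$. Put $p=\Pr(G\cap\{\tau^+\le K\})$. The bound (14) is replaced by $\Delta^2+1/k$, which is at most $CL/k$ on $G\cap\{\tau^+=k\}$ by (b). So each block has variance at most $C(\gamma^2p+\gamma^4)$. The median argument of Appendix A gives, with probability at least $1-\exp(-d)$ and for all $f,\eta,K$,

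$$|\hat\pi_K(\eta)-t|\le C(\gamma\sqrt p+\gamma^2)\le a_Kp+C'\gamma^2/a_K.$$

On $G\cap\{\tau^+\le K\}$, claim (a) gives $\Delta>a_K$, so $\Delta-a_K\ge(\Delta-3a_K)_+$. On $G\cap\{\tau^+>K\}$, claim (c) gives $(\Delta-3a_K)_+=0$. Bounding the contribution of $G^c$ by (13), we obtain

$$\pi(\eta+3a_K)-C\gamma_K^2/a_K\le\hat\pi_K(\eta)\le\pi(\eta-a_K)+C\gamma_K^2/a_K.\tag{21}$$

**Step 2. Estimating all tail averages.** Let $r:(0,1)\to[0,1]$ be the nonincreasing quantile function of $R(f|e)$. By [22],

$$\mathrm{CVaR}_\alpha:=\frac1\alpha\int_0^\alpha r(x)\,\mathrm dx=\min_{\eta\in\mathbb R}\{\eta+\pi(\eta)/\alpha\},$$

with a minimizer in $[0,1]$. Let $M_\alpha$ be $M_{dro}$ evaluated at $\rho=1/\alpha$, and set

$$\delta_\alpha=\sqrt{\frac{dL}{\alpha M_\alpha}}=\sqrt L\,\max_{k\ge1}\frac1{\sqrt k}\sqrt{\frac d{d+\alpha n(k)}}.$$

This is nonincreasing in $\alpha$. If $\delta_\alpha>1/4$, put $\hat C_\alpha=0$. Otherwise choose $K$ as in Step 4 of Appendix A with $\rho=1/\alpha$, and put $\hat C_\alpha=\min_{\eta\in\Gamma}\{\eta+\hat\pi_K(\eta)/\alpha\}$.

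In the second case, (18) gives $\gamma_K^2\le2\alpha\delta_\alpha^2$ and $\sqrt8\,\delta_\alpha\le a_K\le4\delta_\alpha\le1$. By (21), the error of $\hat C_\alpha$ is at most $3a_K+d/n+C\gamma_K^2/(\alpha a_K)$. Using (13), in both cases

$$|\hat C_\alpha-\mathrm{CVaR}_\alpha|\le C\min(1,\delta_\alpha).\tag{22}$$

**Step 3. The upper bounds.** We use Kusuoka's representation [23], which can be derived here directly. By the rearrangement inequality, $R_\rho(f)=\sup_W\int_0^1W(x)r(x)\,\mathrm dx$, where $W$ ranges over the nonincreasing feasible densities on $(0,1)$. Each such density equals $\int_{[x,1]}\alpha^{-1}\kappa(\mathrm d\alpha)$ almost everywhere, for a probability measure $\kappa$ on $(0,1]$. Therefore

$$R_\rho(f)=\sup_{\kappa\in\mathcal K}\int\mathrm{CVaR}_\alpha\,\kappa(\mathrm d\alpha),$$

where $\mathcal K$ depends only on $\phi$ and $\rho$. Applying this formula to a Bernoulli law shows that $\kappa((0,\alpha])\le\Phi(\alpha)$ for all $\kappa\in\mathcal K$.

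Let the learner minimize $\sup_{\kappa\in\mathcal K}\int\hat C_\alpha\,\kappa(\mathrm d\alpha)$ over $\mathcal F$. For $\alpha_0\in[d/n,1]$, split $(\alpha_0,1]$ dyadically. By concavity of $\Phi$, each piece $(\alpha,2\alpha\wedge1]$ has $\kappa$-mass at most $2\Phi(\alpha)$. By (22), the excess risk is at most

$$C\Phi(\alpha_0)+C\sum_{\alpha\in\{\alpha_0,2\alpha_0,4\alpha_0,\dots\},\ \alpha<1}\Phi(\alpha)\delta_\alpha,$$

and the sum has at most $3L$ terms.

For (i), the claim is trivial if $n\le d$. Otherwise take $\alpha_0=d/n$. Then $\Phi(\alpha_0)\le\sqrt2\,\omega(n)\le\sqrt2\,\mathcal E$, and each term of the sum is at most $\sqrt L\,\mathcal E$.

For (ii), put $s=n/L^3$. The claim is trivial if $s\le d$. Otherwise take $\alpha_0=d/s$, so that $\Phi(\alpha_0)\le\sqrt2\,\omega(s)$. For $\alpha\ge\alpha_0$, (10) gives

$$\delta_\alpha\le\sqrt{\frac{2dL}{\alpha n}}\le\frac2L\sqrt{\frac d{d+\alpha s}}.$$

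Each term of the sum is thus at most $2\omega(s)/L$. This proves both upper bounds.

**Step 4. The lower bound in (ii).** For laws $\lambda,\nu_0,\mu_0$ on $[0,1]$, consider the path

$$\lambda_x=(1-\alpha)\lambda+\alpha\big(\cos^2(x)\,\nu_0+\sin^2(x)\,\mu_0\big),\qquad0\le x\le\pi/2.$$

Comparing the three mixture weights gives $H_j^2(\lambda_x,\lambda_{x'})\le\alpha(x-x')^2$ for every $j\le\infty$. Given $s\ge0$, divide the path into $N=\lceil7\sqrt{1+\alpha s/d}\rceil$ equal steps. For the two ends of any step, any $s$ domains contribute at most $d/16$ to the sum in Lemma 6. On some step, $\mathsf R$ increases by at least

$$\frac{\mathsf R(\lambda_{\pi/2})-\mathsf R(\lambda_0)}8\sqrt{\frac d{d+\alpha s}},\tag{23}$$

provided the numerator is nonnegative.

Take $\lambda=\nu_0=\delta_0$ and $\mu_0=\delta_1$, so that the numerator is $\Phi(\alpha)$. Applying Lemma 6 to $s$ revealed domains and optimizing over $\alpha$ proves the bound $c\,\omega(s)$.

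**Step 5. The lower bound in (i).** Fix $k\ge1$ and put $s=n(k)$. We choose $\mu_0,\nu_0$ so that the domains of size below $k$ are almost uninformative.

Let $J=\lceil\log_2(16+16n/d)\rceil\le CL$ and $b=1/(4J^2)$. Take the nodes $x_j=(\cos(j\pi/J)-1)/2\in[-1,0]$ for $0\le j\le J$, and let $l_j$ be the value at $b$ of the $j$-th Lagrange basis polynomial. Then $l_j$ has sign $(-1)^j$ and $\sum_jl_j=1$. Interpolating the Chebyshev polynomial $T_J(1+2x)$ gives

$$\sum_j|l_j|=T_J(1+2b)\le\cosh(2J\sqrt b)<2.$$

The measures $\sum_j(l_j)_+\delta_{x_j}$ and $\delta_b+\sum_j(-l_j)_+\delta_{x_j}$ therefore have the same moments of orders $0,\dots,J$, and their common mass is at most $3/2$. Normalize them and apply the map $x\mapsto\frac12+x/(4\sqrt k)$. Call the resulting laws $\nu_0$ and $\mu_0$, respectively.

The law $\nu_0$ is supported in $[0,\frac12]$. The law $\mu_0$ has mass at least $2/3$ at $\frac12+b/(4\sqrt k)$ and the rest in $[0,\frac12]$. Take $\lambda=\delta_{1/2}$ and $\alpha\le1/2$. Then $\mathsf R(\lambda_0)\le\frac12$, and Lemma 7 gives

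$$\mathsf R(\lambda_{\pi/2})-\mathsf R(\lambda_0)\ge\frac{\Phi(\alpha)}{32J^2\sqrt k}.$$

For $m_i<k$, (19) yields

$$\|P_{\mu_0,m_i}-P_{\nu_0,m_i}\|_1^2\le4\sum_{j>J}\frac{4^{-j}}{j!}\le4^{-J}.$$

So $H_{m_i}^2(\lambda_x,\lambda_{x'})\le2^{-J}$, and these domains contribute at most $n2^{-J}\le d/16$ in total. By Step 4, the other $s$ domains contribute at most $d/16$. Lemma 6 and (23) give an expected excess risk of at least

$$\frac c{L^2\sqrt k}\,\Phi(\alpha)\sqrt{\frac d{d+\alpha n(k)}}.$$

Since $\Phi(1/2)=1$, restricting to $\alpha\le1/2$ does not change the supremum that defines $\omega$. Optimizing over $\alpha$ and $k$ gives $cL^{-2}\mathcal E$. $\square$
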